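# Spot and integrated volatility estimation using closing prices: minimax rates under endogenous trading

Claude

*Autonomous unpublished manuscript*

**Abstract** High-frequency volatility estimators are usually computed from the last trade in each of $n$ bars of equal length. We derive the minimax rates for such data when the price is a Brownian semimartingale with bounded coefficients and trades occur at arbitrary stopping times, at least once per bar. With exact time stamps and no microstructure noise, the optimal error is of order $(n\log n)^{-1/4}$ for integrated volatility and $(n\log n)^{-1/6}$ for spot volatility of Brownian regularity. The first trades of the same bars give $n^{-1/2}$ and $n^{-1/4}$. In this noise-free setting, two trades per bar suffice to produce a bias of almost the minimax order that no test based on last trades can detect. If prices carry i.i.d. noise of fixed size, with a density bounded below near zero, and trading may react to past trade prices, then no estimator based on last trades is consistent for all trading rules. A delta sequence estimator attains the optimal rates after a random thinning of the bars. We also treat more frequent trading and data without time stamps.

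**Keywords** Spot volatility · High-frequency data · Previous-tick sampling · Endogenous trading times · Delta sequences · Minimax rates

**Mathematics Subject Classification** 91G70 · 62C20 · 62M09

**JEL Classification** C13 · C14 · C58

## 1 Introduction

The limit theory of high-frequency volatility estimation is stated for prices observed at deterministic times or at stopping times. The data to which it is applied are usually of neither kind. The day is divided into bars of equal length, and each bar is represented by its last trade, the *closing price*. This is the previous-tick rule (see Hansen and Lunde [6]). When a trade takes place, it is not yet known whether it will be the last one in its bar, so the closing time is a last passage time. The distinction is harmless if trading times are independent of the price, but there is evidence that they are not (Li et al. [13]).

The estimators in use are well understood under the standard assumptions. Kernel estimators of spot volatility are studied by Kristensen [10] and Figueroa-López and Wu [3]. Mancini, Mattiussi and Renò [16] place kernels, wavelets and Fourier methods in the class of delta sequences and raise the problem of finding an efficient member for a given framework. Their theory is for deterministic times, and their application is to transactions interpolated to a regular grid. Microstructure noise can be removed by two scales or by pre-averaging (Zhang et al. [21], Jacod et al. [7]). The known lower bounds under noise are of order $n^{-1/4}$ for integrated volatility and $n^{-1/8}$ for the volatility function at Brownian regularity (Gloter and Jacod [5], Munk and Schmidt-Hieber [17]).

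Endogenous times are treated by Fukasawa [4], Li et al. [13], Li, Zhang and Zheng [14] and Koike [9]. In these works, the prices that enter the estimator are observed at stopping times. In particular, Koike synchronizes by next ticks and points out that they are stopping times. Zhang [20] analyzes the previous-tick rule for exogenous times. Davis et al. [2] show that partitions chosen with knowledge of the whole path can give Brownian motion an arbitrary quadratic variation. We know of no result on what can be learned from previous-tick data when trading is endogenous but nobody sees the future.

The purpose of this paper is to answer that question, over all estimators. Suppose that trades occur at arbitrary stopping times, that every bar contains a trade, and that volatility has the mean-square regularity of Brownian motion. We obtain the following orders for the minimax error.

| Data and noise | Integrated volatility | Spot volatility |
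|---|---|---|
| First trade of each bar, no noise | $n^{-1/2}$ | $n^{-1/4}$ |
| Last trade with time stamp, no noise | $(n\log n)^{-1/4}$ | $(n\log n)^{-1/6}$ |
| First trade, noise of fixed size | $O(n^{-1/4})$ | $O(n^{-1/8})$ |
| Last trade with time stamp, noise of fixed size | $1$ | $1$ |

In the last two rows the noise is i.i.d. and bounded, its density is bounded below near zero, and trading may react to past trade prices. The rows for first trades are the familiar rates. The rows for last trades are the main result.

The reason for the loss is that trading until one is satisfied is rejection sampling in the sense of von Neumann [18]. Each trade is a proposal, and the closing price is the accepted one. Its law can therefore be moved, and a slowly varying displacement hides a change of volatility. To keep the displacement small we use the tangent drift that appears in the pursuit problem of Lifshits and Setterqvist [15]. For data without time stamps we use moment matching, as in Lepski et al. [12]. The upper bound rests on a thinning device that brings a last passage time within an exponentially small delay of a stopping time. For the general theory of such random times, see Jeulin [8] and Barlow et al. [1].

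Section 2 sets out the model. Section 3 gives the minimax rates for closing prices and an estimator that attains them. Section 4 shows that the bias can be undetectable, Sect. 5 treats first trades, and Sect. 6 concludes. The proofs are in Appendix A.

## 2 The basic setting

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathrm P)$ satisfying the usual conditions. The time horizon is $[0,1]$. We put $\Delta=1/n$ and call $((i-1)\Delta,i\Delta]$ the $i$th *bar*. The constants $\Gamma\in(0,2]$, $\beta\ge1$ and $\bar t\in(0,1)$ are fixed.

**Assumption 2.1** The efficient logarithmic price satisfies $dX_t=\mu_t\,dt+\sigma_t\,dW_t$, where $W$ is a Brownian motion and $\mu,\sigma$ are progressively measurable, with $|\mu|\le1$, $0\le\sigma\le2$ and
$$\mathrm E|\sigma_t-\sigma_s|^2\le|t-s|^\Gamma .\tag{2.1}$$

Condition (2.1) is an unconditional form of the regularity condition in [16]. It allows leverage and, for $\Gamma\le1$, jumps in volatility. Semimartingale volatility corresponds to $\Gamma=1$.

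**Assumption 2.2** Trades occur at stopping times $0<\tau_1<\tau_2<\cdots$, finitely many of which lie in $[0,1]$; the remaining ones may be infinite. With $\eta=\Delta^\beta$, every interval $(i\Delta-\eta,i\Delta]$, $1\le i\le n$, contains a trade.

For $\beta=1$ this says only that no bar is empty. A larger $\beta$ describes a market in which trading is much more frequent than sampling.

**Assumption 2.3** The price of trade $j$ is $X_{\tau_j}+\omega\varepsilon_j$, where $\omega\in[0,1]$. On $\{\tau_j\le1\}$, the variable $\varepsilon_j$ is $\mathcal F_{\tau_j}$-measurable and has conditional density $p$ given $\mathcal F_{\tau_j-}$. Here $p$ is a fixed density on $[-1,1]$ with mean zero, and $p\ge c_p$ on $[-c_p,c_p]$ for some $c_p>0$.

The noise level $\omega$ may depend on $n$, and $\omega=0$ is the noise-free model. Since past trade prices belong to the filtration, later trading times may depend on them. This is not allowed in [9, 14].

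We call a *market* any specification satisfying Assumptions 2.1–2.3. Let $O_i$ be the price of the first trade in bar $i$, the *opening price*. Let $L_i$ and $Y_i$ be the time and the price of the last trade. We consider the three data sets
$$O=(O_i)_{i\le n},\qquad Y=(Y_i)_{i\le n},\qquad (L,Y)=(L_i,Y_i)_{i\le n}.$$
For a data set $\mathcal D$, the minimax risks are
$$R^{\rm int}_n(\mathcal D)=\inf_{\hat\theta}\sup\,\mathrm E\Big|\hat\theta-\int_0^1\sigma_s^2\,ds\Big|,\qquad R^{\rm spot}_n(\mathcal D)=\inf_{\hat\theta}\sup\,\mathrm E\big|\hat\theta-\sigma^2_{\bar t}\big| .$$
The supremum is over all markets with the given $\Gamma,\beta,\omega,p$. The infimum is over all estimators based on $\mathcal D$. They may be randomized and may use $\Gamma,\beta,\omega,p$.

**Definition 2.4** A function $F$ on $[0,1]$ is a *weight of bandwidth* $h\in(0,1]$ if, for a fixed constant $C_0$,
$$\int_0^1|F(s)|\,ds\le C_0,\qquad \sup|F|+\mathrm{V}(F)\le C_0/h,$$
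where $\mathrm V(F)$ is the total variation of $F$.

For integrated volatility we take $F\equiv1$ and $h=1$. For spot volatility we take $F(s)=f_n(s-\bar t)$ with a delta sequence $(f_n)$. To attain the optimal rates it is enough to use $f_n(x)=h^{-1}K(x/h)$, where $K$ is Lipschitz, vanishes outside $[-1,1]$ and has integral one. In that case (2.1) gives, for $h\le\min(\bar t,1-\bar t)$,
$$\mathrm E\Big|\int_0^1F(s)\sigma_s^2\,ds-\sigma_{\bar t}^2\Big|\le Ch^{\Gamma/2}.\tag{2.2}$$

A simple trading rule already makes the usual estimators inconsistent.

**Example 1** (One more trade after a rise) Let $X=W$, $\omega=0$ and $\beta=1$. A trade occurs in the middle of each bar. A second one occurs at the end of the bar if the price has risen in between. If $\zeta_i$ and $\xi_i$ are the increments of $W$ over the two halves of bar $i$, then
$$Y_i-Y_{i-1}=\xi_i^++\zeta_i-\xi_{i-1}^-,\qquad \mathrm E(Y_i-Y_{i-1})^2=\Big(1-\frac1{2\pi}\Big)\Delta .$$
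These returns are 1-dependent. Hence realized variance, and the above kernel estimators with $h\to0$ and $nh\to\infty$, converge to about $0.84$ instead of $1$.

## 3 Estimation from closing prices

### 3.1 The minimax rates

For $v\ge0$, define
$$r_n^{\rm int}(v)=\Delta^{1/2}+v^{1/4},\qquad r_n^{\rm spot}(v)=\Delta^{\frac{\Gamma}{2\Gamma+2}}+v^{\frac{\Gamma}{4\Gamma+2}} .$$
The first terms are the classical rates for regular sampling without noise. A statement about $R_n$ and $r_n$ without superscript holds for both problems. The symbol $\asymp$ means that, for all large $n$ and uniformly in $\omega\in[0,1]$, the ratio lies between two positive constants depending only on $\Gamma,\beta,p,\bar t$.

**Theorem 3.1** *Under Assumptions 2.1–2.3, for every $\beta\ge1$,*
$$R_n(L,Y)\asymp r_n\Big(\omega^2+\frac{\eta}{\log n}\Big).$$

A series interpolated to a grid no longer contains the time stamps. For $\beta>1$, discarding them costs exactly the logarithm.

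**Theorem 3.2** *Under Assumptions 2.1–2.3, for every $\beta>1$,*
$$R_n(Y)\asymp r_n(\omega^2+\eta).$$
*The upper bound also holds for $\beta=1$.*

For $\beta=1$ and no time stamps, the two theorems determine the rate only up to a logarithmic factor.

**Corollary 3.3** *Let $\omega>0$ be fixed. There is a $\delta>0$ and there are two sequences of markets, with $X=W$ and $X=(1+\delta)W$ respectively, such that no estimator of $\sigma^2$ based on $(L,Y)$ is consistent along both.*

Thus no noise correction applied to closing prices is valid for all trading rules, even if volatility is constant and the law of the noise is known.

**Remark 3.4** (When the previous-tick rule keeps the classical rate) Let $\omega=0$. Closing prices give the classical rate if and only if $\beta\ge\beta^*$, where
$$\beta^*=2\ \text{ for integrated volatility},\qquad \beta^*=\frac{2\Gamma+1}{\Gamma+1}\ \text{ for spot volatility}.$$
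On the grid of $4{,}860$ five-second bars used in [16], $\Delta^2$ is about one millisecond and $\Delta^{3/2}$ is about 70 milliseconds. These figures ignore constants.

**Remark 3.5** (Scope of the lower bounds) The lower bounds use only deterministic volatility and zero drift. They do not use the boundedness of the noise, so they also hold for Gaussian noise. In the markets built for Theorem 3.1, the closing times determine all the other trading times. Disclosing every trading time therefore does not improve the rate.

### 3.2 An optimal estimator

Choose integers $1\le\ell\le m$ and a weight $F$ of bandwidth $h$, such that $b=m\Delta\le\min(h,1/8)$. Put
$$s_j=jb,\qquad N=\lfloor1/b\rfloor-1,\qquad w=\frac{2\eta}{\log(e\ell)} .$$
Let $A_i=i\Delta-L_i$ be the age of the closing price of bar $i$. For each $j=0,\dots,N$, go through the bars $jm+1,\dots,jm+\ell$ in order. Keep bar $i$ with probability $e^{-A_i/w}$, using randomization independent of the market, and always keep the last of the $\ell$ bars. Let $i(j)$ be the first bar kept. The estimator and its infeasible counterpart are
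$$\hat\sigma^2_F=\sum_{j=1}^NF(s_{j-1})\big(Y_{i(j)}-Y_{i(j-1)}\big)^2,\qquad \tilde\sigma^2_F=\sum_{j=1}^NF(s_{j-1})\big(X_{s_j}-X_{s_{j-1}}\big)^2 .$$
For $\ell=1$ this is ordinary sparse sampling, which needs no time stamps. The point of taking $\ell$ large is the following property.

**Lemma 3.6** *Under Assumptions 2.1 and 2.2, the randomization can be realized so that, after it is added to $\mathcal F_0$, there are stopping times $S_j$ with $s_j<S_j\le L_{i(j)}\le s_j+\ell\Delta$ and*
$$\mathrm P[L_{i(j)}-S_j>x]\le Ce^{-x/w}\quad(x\ge0),\qquad \mathrm E\big(X_{L_{i(j)}}-X_{S_j}\big)^2\le Cw .$$

The selected price need not be fresh, since its age may be close to $\eta$. What matters is that it is close to a price observed at a stopping time.

**Proposition 3.7** *Let Assumptions 2.1–2.3 hold and put $v_\ell=\omega^2+\eta/\log(e\ell)$. Then*
$$\mathrm E|\hat\sigma_F^2-\tilde\sigma_F^2|\le C\Big(\sqrt{\frac{\ell\Delta}h}+\sqrt{\frac{v_\ell}b}+\frac{v_\ell}b\Big),\qquad \mathrm E\Big|\tilde\sigma_F^2-\int_0^1F(s)\sigma_s^2\,ds\Big|\le C\sqrt{\frac bh}.$$

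**Remark 3.8** (Central limit theorems) If $\ell/m\to0$ and $v_\ell h/b^2\to0$, then $\sqrt{h/b}\,(\hat\sigma_F^2-\tilde\sigma_F^2)\to0$ in $L^1$, uniformly over markets. Now $\tilde\sigma_F^2$ is the usual delta sequence estimator on a regular grid without noise. Any stable limit theorem for it with this normalization, such as those in [3, 16], therefore holds under its own hypotheses for $\hat\sigma_F^2$ as well, whatever the trading rule.

## 4 Relation to exogenous sampling

One might hope to test for the problem and to use the standard theory when the test does not reject. The next result shows that this is not possible with closing prices alone. It also shows that omitting one trade per bar is enough to cause the loss.

**Theorem 4.1** *Let $\omega=0$ and $X=(1+\delta_n)W$ with $\delta_n\ge0$.*

(i) *If $\beta>1$ and $\delta_n=o(\eta^{1/4})$, there are markets with at most two trades per bar such that the total variation distance between the laws of $Y$ and $(W_{i\Delta})_{i\le n}$ tends to zero.*

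(ii) *If $\beta\ge1$ and $\delta_n=o(\eta^{1/4}(\log n)^{-1/2})$, there are markets with at most two trades per bar such that the total variation distance between the laws of $(L,Y)$ and $(L_i',W_{L_i'})_{i\le n}$ tends to zero. Here the times $L_i'$ are independent of each other and of $W$.*

In case (i), the closing prices are asymptotically indistinguishable from a regularly sampled Brownian motion with the wrong variance. Every specification test of that model has asymptotic power equal to its size. If $\beta<2$, we may take $n^{-1/2}\ll\delta_n\ll\eta^{1/4}$. Every estimator of integrated volatility that is $\sqrt n$-consistent under regular sampling then has error $-(2+o_p(1))\delta_n$, and the coverage of the usual confidence intervals tends to zero.

## 5 Estimation from opening prices

The first trade in a bar occurs at a stopping time, and pre-averaging [7] applies. The rates below are those known from [3, 9] under other assumptions on the times. We include a proof so that opening and closing prices are compared over the same class of markets.

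Put $m=\max(1,\lceil\omega\sqrt n\,\rceil)$ and $b=m\Delta$, and define
$$\bar O_i=\frac1m\sum_{l=0}^{m-1}\big(O_{i+2l+2m}-O_{i+2l}\big)=\sum_kg_k\,(O_{i+k+1}-O_{i+k}).$$
Here $g_{2l}=g_{2l+1}=\min(l+1,\,2m-1-l)/m$ for $0\le l\le2m-2$, and $g_k=0$ otherwise. Let $G=\sum_kg_kg_{k-1}$, so that $G\ge\sum_lg_{2l}^2\ge m/3$. Since $\bar O_i$ and $\bar O_{i+1}$ use disjoint sets of bars, their product needs no bias correction.

**Theorem 5.1** *Let Assumptions 2.1–2.3 hold, let $F$ be a weight of bandwidth $h$, and suppose that $b\le\min(h,1/8)$. Then*
$$\mathrm E\Big|\frac1G\sum_{i=1}^{n-4m}F(i\Delta)\bar O_i\bar O_{i+1}-\int_0^1F(s)\sigma_s^2\,ds\Big|\le C\sqrt{\frac bh}.$$
*Consequently,*
$$R_n^{\rm int}(O)\le C\big(\Delta+\omega\sqrt\Delta\big)^{1/2},\qquad R_n^{\rm spot}(O)\le C\big(\Delta+\omega\sqrt\Delta\big)^{\frac\Gamma{2\Gamma+2}} .$$
*For $\omega=0$ these orders are exact.*

## 6 Conclusions

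When trades occur at arbitrary stopping times, the choice of the trade that represents a bar determines the optimal rate. The first trade preserves the classical rates. Without noise, the last trade lowers them unless trading is very frequent, and with noise of fixed size it rules out uniform consistency. Where the raw transactions are available, the remedy is to interpolate by the next tick. Where only closing prices are available, the thinned delta sequence estimator is rate-optimal.

These are worst-case results. The least favorable trading rules depend on the efficient price and on the position of the bars, and we make no claim about the size of the effect in a particular market. The exact logarithmic factor for $\beta=1$ without time stamps remains open. So do sharp constants, adaptation to $\Gamma$, $\beta$ and $\omega$, and the treatment of price jumps.

## Appendix A: Proofs

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $\omega$, the market or the tuning parameters. We write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and BDG for the Burkholder–Davis–Gundy inequality. In the upper bounds, $X$ is kept constant after time 1.

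*Proof of Lemma 3.6* Fix $j$. For the last bar of the group put $\vartheta_i=\eta$. For the other bars let $\vartheta_i$ be the minimum of $\eta$ and an exponential variable with mean $w$, all these variables being independent of each other and of $\mathcal F$. Keep bar $i$ if $A_i<\vartheta_i$. Since $A_i<\eta$, this is the prescribed randomization. After the $\vartheta_i$ are added to $\mathcal F_0$, the process $W$ is still a Brownian motion.

Bar $i$ is kept if and only if $I_i=(i\Delta-\vartheta_i,i\Delta]$ contains a trade. Let $S_j$ be the earliest trading time in the union of the $I_i$ over the group. The intervals are known at time 0, so $S_j$ is a stopping time. It lies in $I_{i(j)}$, and hence
$$0\le L_{i(j)}-S_j\le\vartheta_{i(j)}-A_{i(j)}\le\eta .$$

Condition on $\mathcal F$. Given that $i(j)=i$, where $i$ is not the last bar, the lack of memory of the exponential law shows that $\vartheta_i-A_i$ exceeds $x$ with probability at most $e^{-x/w}$. Each bar is kept with probability at least $e^{-\eta/w}=(e\ell)^{-1/2}$. So the last bar is reached with probability at most
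$$\exp\big(-(\ell-1)(e\ell)^{-1/2}\big)\le C(e\ell)^{-1/2}=Ce^{-\eta/w}.$$
This proves the tail bound. The Cauchy–Schwarz and BDG inequalities then give
$$\mathrm E\big(X_{L_{i(j)}}-X_{S_j}\big)^2\le\sum_{k\ge0}\mathrm E\Big[\sup_{u\le(k+1)w}(X_{S_j+u}-X_{S_j})^2\,1_{\{L_{i(j)}-S_j>kw\}}\Big]\le C\sum_{k\ge0}(k+1)we^{-k/2}\le Cw .$$
□

*Proof of Proposition 3.7* Write $F_j=F(s_{j-1})$. Definition 2.4 and $b\le h$ give $\sum_j|F_j|\le C/b$ and $\sum_jF_j^2\le C/(bh)$.

By Lemma 3.6 and the boundedness of the noise, $\mathrm E(Y_{i(j)}-X_{S_j})^2\le Cv_\ell$. Moreover, $\mathrm E(X_{S_j}-X_{S_{j-1}})^2\le Cb$. Replacing each $Y_{i(j)}$ by $X_{S_j}$ therefore changes $\hat\sigma^2_F$ by at most $C(\sqrt{v_\ell b}+v_\ell)/b$ in $L^1$.

Next put $U_j=X_{S_j}-X_{s_j}$ and $V_j=X_{s_j}-X_{S_{j-1}}$. Then
$$(X_{S_j}-X_{S_{j-1}})^2-(X_{s_j}-X_{s_{j-1}})^2=(U_j^2-U_{j-1}^2)+2V_jU_j-2V_jU_{j-1}.$$
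Summation by parts shows that the first term contributes at most $C\ell\Delta/h$ in $L^1$. In the other two terms we replace $X$ by its martingale part, at a total cost of at most $C\sqrt{\ell\Delta}$. Each of them then forms a martingale difference sequence with second moments at most $Cb\ell\Delta$. Their weighted sums have $L^2$ norm at most $C\sqrt{\ell\Delta/h}$. This proves the first inequality.

For the second, removing the drift costs $C\sqrt b$. The variables $(\int_{s_{j-1}}^{s_j}\sigma\,dW)^2-\int_{s_{j-1}}^{s_j}\sigma_s^2\,ds$ are martingale differences with second moments at most $Cb^2$, so they contribute $C\sqrt{b/h}$. Finally, $\sum_jF_j\int_{s_{j-1}}^{s_j}\sigma_s^2\,ds$ differs from $\int_0^1F(s)\sigma_s^2\,ds$ by at most $Cb(\sup|F|+\mathrm V(F))\le Cb/h$. □

*Proof of the upper bounds in Theorems 3.1 and 3.2* Let $r=r_n(v)$ be the claimed rate. We may assume that $r$ is below a small constant, since otherwise the estimator 0 suffices. Take $h=1$ for integrated volatility and $h=r^{2/\Gamma}$ for spot volatility. With $\beta^*$ as in Remark 3.4, the definition of $r$ gives
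$$r^2h\ge\Delta,\qquad r^4h=(r^2h)^{\beta^*}\ge v .$$
Put $m=\lfloor r^2h/\Delta\rfloor$, so that $r^2h/2\le b\le r^2h$. By Proposition 3.7 and (2.2), the risk is at most $Cr$ as soon as $v_\ell\le Cr^4h$.

For Theorem 3.2 take $\ell=1$, for which $v_\ell=v$. For Theorem 3.1 take $\ell=m$. If $\beta\ge\beta^*$, then $\eta\le\Delta^{\beta^*}\le r^4h$, and so $v_\ell\le2r^4h$. If $\beta<\beta^*$, then $r^2h\ge(\eta/\log n)^{1/\beta^*}$ implies $m\ge n^c$ for large $n$, and so $v_\ell\le Cv$. □

The lower bounds start from the fact that a small bounded process can absorb a change of volatility. We use the following entropy inequality (Lehec [11, Proposition 1]). If $u$ is progressively measurable for the filtration of a Brownian motion $W$, then the law of $W+\int_0^\cdot u_s\,ds$ has relative entropy at most $\frac12\mathrm E\int u_s^2\,ds$ with respect to Wiener measure. We also use Pinsker's inequality, by which $d_{TV}^2$ is at most half the relative entropy [19].

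**Lemma A.1** *Let $W$ be a Brownian motion on $[0,T]$ and let $\kappa>0$. Let $\chi:[0,T]\to[0,\delta]$ be measurable and vanish outside an interval $J$. There is a continuous process $D$ adapted to $W$, with $D_0=0$ and $|D|\le2\kappa$, such that the law of*
$$Z=\int_0^\cdot(1+\chi_s)\,dW_s-D$$
*is within total variation distance $\delta^2|J|^{1/2}/(2\kappa)$ of Wiener measure.*

*Proof* For $\delta=0$ take $D=0$. Otherwise let $\Theta$ be the strong solution of
$$d\Theta_t=\kappa^{-1}\chi_t\,dW_t-\delta^2\kappa^{-2}1_J(t)\tan\Theta_t\,dt,\qquad\Theta_0=0,$$
up to its exit from $(-\pi/2,\pi/2)$. Let $\rho_k$ be the first time at which $\cos\Theta=1/k$. Itô's formula gives
$$0\le\mathrm E[-\log\cos\Theta_{T\wedge\rho_k}]\le\frac{\delta^2}{2\kappa^2}\,\mathrm E\int_{J\cap[0,\rho_k]}(1-\tan^2\Theta_t)\,dt .$$
Hence $\mathrm P[\rho_k\le T]\log k$ is bounded, so that $\Theta$ does not exit. It also follows that $\mathrm E\int_J\tan^2\Theta_t\,dt\le|J|$. With $D=\kappa\Theta$ we have $dZ_t=dW_t+\delta^2\kappa^{-1}1_J(t)\tan\Theta_t\,dt$. The relative entropy is thus at most $\delta^4|J|/(2\kappa^2)$. □

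We use *test volatilities* $\sigma=1+\delta\psi$ of two kinds, always with $\mu=0$ and $X_0=0$. The first kind has $\psi\equiv1$, $J=[0,1]$ and $\delta\in[0,1]$. For the second, let $H_i=[i\Delta-\eta/2,i\Delta]$ and let $\varphi(t)$ be the Lebesgue measure of $[0,t]\setminus\bigcup_iH_i$. For $h\in[\Delta,1]$ put
$$\psi(t)=\big(1-|\varphi(t)-\varphi(\bar t)|/h\big)^+,\qquad\delta=h^{\Gamma/2}.$$
Since $\varphi$ is 1-Lipschitz and $\Gamma\le2$, condition (2.1) holds. Since $|\varphi(t)-\varphi(\bar t)|\ge(|t-\bar t|-\Delta)/2$, the function $\psi$ vanishes outside an interval $J$ with $\Delta\le|J|\le6h$. Every test volatility takes values in $[1,2]$ and is constant on each $H_i$.

**Lemma A.2** *Let $\mathcal D$ be one of the three data sets and let $n$ be large.*

(i) *We have $R_n(\mathcal D)\ge c\,r_n(0)$.*

(ii) *Let $0<v\le2$. Suppose that there is a law $Q$ such that every test volatility occurs in a market for which*
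$$d_{TV}\big(\mathrm{Law}(\mathcal D),Q\big)\le\tfrac18+C\big(\delta+\delta^2|J|^{1/2}v^{-1/2}\big).$$
*Then $R_n(\mathcal D)\ge c\,r_n(v)$.*

*Proof* We compare $\sigma\equiv1$ with a test volatility of the first kind for integrated volatility, and of the second kind for spot volatility. The two targets differ by at least $2\delta$. If the laws of the data are within distance $1/2$, the two risks of any estimator add up to at least $\delta$.

(i) Let trades occur exactly at the times $i\Delta$, with independent noise. The increments of $X$ are independent centered Gaussian variables. Their variances differ from $\Delta$ in at most $3|J|/\Delta$ bars, and by at most $3\delta\Delta$. The relative entropy is therefore at most $C\delta^2|J|/\Delta$. Take $\delta=c\Delta^{1/2}$ in the first problem and $h=c\Delta^{1/(\Gamma+1)}$ in the second.

(ii) Take $\delta=cv^{1/4}$ in the first problem and $h=cv^{1/(2\Gamma+1)}$ in the second. For small $c$, both laws are within $1/4$ of $Q$. If this $h$ is smaller than $\Delta$, then $r_n(v)\le Cr_n(0)$. Together with (i), this proves the claim in all cases. □

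*Proof of the lower bound in Theorem 3.1 and of Corollary 3.3* Fix a test volatility. Let $q\in(0,1)$ be a constant, to be chosen in Step 2, and put
$$M=\lceil2q^{-1}\log n\rceil,\qquad a=\frac\eta{2M},\qquad\varrho=\max(\sqrt a,\omega),\qquad\kappa=\frac{c_p\varrho}6 .$$
Divide each $H_i$ into $M$ *cells* of length $a$. Trades will occur only at midpoints of cells.

*Step 1: the probability space.* Besides $W$, take for each cell a Brownian bridge on that cell, a uniform variable on $[0,1]$ and a noise variable with density $p$, all independent. The filtration is generated by $W$, by the bridges and uniform variables, which are known at time 0, and by the noise variables, each revealed at the midpoint of its cell.

Let $\tilde W$ be obtained from $W$ by replacing its bridge over each cell with the auxiliary bridge. Then $\tilde W$ is a Brownian motion in its own filtration. It is independent of the bridges of $W$ over the cells, of the uniform variables and of the noise variables. Apply Lemma A.1 to $\tilde W$ with $\chi=\delta\psi$, and let $D$ and $Z$ be the resulting processes. At an endpoint $t$ of a cell, $Z_t$ is $\mathcal F_t$-measurable. Also $X_t=Z_t+D_t$ at such points, because $\sigma$ is constant on cells.

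For a given cell, let $\bar X$ and $\bar Z$ be the averages of $X$ and $Z$ over its two endpoints. Then $|\bar X-\bar Z|\le2\kappa$. A trade at the midpoint would have the price
$$P=\bar X+\xi,\qquad\xi=\tfrac12\sigma\sqrt a\,\gamma+\omega\varepsilon,$$
where $\gamma$ is standard normal and comes from the bridge of $W$. The variables $\xi$ of the different cells are independent of each other and of $\tilde W$.

*Step 2: the trading rule.* The density $f$ of $\xi$ satisfies
$$f(x)\ge c/\varrho\quad\text{for }|x|\le3\kappa,\tag{A.1}$$
where $c$ depends only on $c_p$. Indeed, if $\sqrt a\ge\omega$, restrict to the event $|\varepsilon|\le c_p$ and use the Gaussian density, whose standard deviation lies in $[\sqrt a/2,\sqrt a]$. If $\omega>\sqrt a$, restrict to the event $|\gamma|\le c_p/2$ and use the lower bound on $p$.

Call the cell *accepted* if its uniform variable is below
$$\frac{q\,1_{\{|P-\bar Z|\le\kappa\}}}{2\kappa f(\xi)} .$$
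On the event in the indicator we have $|\xi|\le3\kappa$. By (A.1), we can fix $q$, depending only on $c_p$, so that this ratio never exceeds one. Then
$$\mathrm P[\text{accepted},\ P\in dy\mid\tilde W]=\frac q{2\kappa}1_{\{|y-\bar Z|\le\kappa\}}\,dy .\tag{A.2}$$

In each bar, trade at the midpoint of the first cell, and at the midpoint of each later cell if no earlier cell of that bar was accepted. Acceptance is known at the end of the cell. So each trade is decided strictly before it occurs, and before its noise is revealed. Assumptions 2.2 and 2.3 therefore hold.

*Step 3: the law of the data.* Given $\tilde W$, the cells are independent. By (A.2), the first accepted cell of a bar is the $k$th with probability $q(1-q)^{k-1}$. In that case $L_i$ is the midpoint of this cell, and $Y_i$ is uniform on the corresponding interval $[\bar Z-\kappa,\bar Z+\kappa]$.

Replace $(L_i,Y_i)$ by a fixed symbol if no cell of bar $i$ is accepted. This changes the data with probability at most $n(1-q)^M\le1/n$. The modified data are obtained from $Z$ through a Markov kernel that does not depend on the test volatility. Let $Q$ be the image of Wiener measure under this kernel. Lemma A.1 yields
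$$d_{TV}\big(\mathrm{Law}(L,Y),Q\big)\le\frac1n+\frac{\delta^2|J|^{1/2}}{2\kappa}.\tag{A.3}$$
Since $\kappa^2\ge c(\omega^2+\eta/\log n)$, Lemma A.2 gives the lower bound.

For the corollary take $\psi\equiv1$ and $\delta=c\sqrt\omega$ with $c$ small. By (A.3), the laws of the data for $\sigma\equiv1$ and $\sigma\equiv1+\delta$ stay within distance $1/2$. An estimator consistent along both sequences would force this distance to tend to one. □

Without time stamps, we need a different way to move the closing price. Let $B$ be a standard Brownian motion on $[0,1]$. Given $0<s<u\le1$ and a Borel set $\mathcal A\subset\mathbb R^2$, trade at time $s$, and trade again at time $u$ if $(B_s,B_u)\in\mathcal A$. A *two-trade rule* is a finite mixture of such rules, the choice being independent of $B$. We denote the time of its last trade by $\Lambda$.

**Lemma A.3** *For each integer $k\ge1$ there is a $d_k>0$ with the following property. For $|d|\le d_k$ there is a two-trade rule, depending measurably on $d$, such that $(B_\Lambda+d,B_1)$ and $(B_{1/2},B_1)$ have the same mixed moments up to order $k$.*

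*Proof* Let $\mathcal C$ be the convex set of the vectors $(\mathrm E[B_\Lambda^jB_1^l])_{j\ge1,\,l\ge0,\,j+l\le k}$ produced by two-trade rules. It contains the vector $z$ corresponding to $\Lambda\equiv1/2$. We claim that $z$ is an interior point.

Otherwise a supporting hyperplane gives a nonzero polynomial $\Phi(x,y)$, with $\Phi(0,y)=0$, such that $\Lambda\equiv1/2$ maximizes $\mathrm E\Phi(B_\Lambda,B_1)$. Put $\Phi_u(x,y)=\mathrm E\Phi(x,y+B_{1-u})$. The rule $(s,u,\mathcal A)$ has the value
$$\mathrm E\big[\Phi_u(B_u,B_u)1_{\mathcal A}(B_s,B_u)+\Phi_u(B_s,B_u)1_{\mathcal A^c}(B_s,B_u)\big].$$
For $(s,u)=(1/4,1/2)$, the set $\mathcal A=\mathbb R^2$ is optimal. Since $(B_s,B_u)$ has a positive density, $\Phi_{1/2}(x,y)\le\Phi_{1/2}(y,y)$ for all $x,y$. For $s=1/2<u$, the empty set is optimal, so $\Phi_u(x,y)\ge\Phi_u(y,y)$. Letting $u\downarrow1/2$, we see that $\Phi_{1/2}(x,y)$ does not depend on $x$. It vanishes at $x=0$, so it is zero. But $\Phi_{1/2}$ and $\Phi$ have the same terms of highest degree, which is a contradiction.

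Thus $z$ is interior to a simplex with vertices in $\mathcal C$. For small $|d|$, the moment vector of $(B_{1/2}-d,B_1)$ lies in this simplex. Mix the rules at the vertices according to its barycentric coordinates. The moments with $j=0$ agree automatically, so $(B_\Lambda,B_1)$ and $(B_{1/2}-d,B_1)$ have the same moments up to order $k$. Translation by $d$ preserves this property. □

*Proof of Theorem 4.1(i) and of the lower bound in Theorem 3.2* Let $\beta>1$, and fix $k$ with $(\beta-1)(k+1)\ge4$. Take $n$ so large that $\eta\le\Delta/4$. Suppose first that $\omega=0$. Fix a test volatility and extend it as a constant beyond time 1.

*Step 1: cells and gaps.* We measure time by the deterministic clock $\int_0^t\sigma_s^2\,ds$, in which $X$ is a standard Brownian motion. Let $t_i$ be the reading of this clock at the end of bar $i$. The $i$th *cell* is now the interval of length $\Delta/2$ centered at $t_i-\eta/2$. It consists of the *window* $[t_i-\eta,t_i]$ and two margins of length $\lambda=\Delta/4-\eta/2\ge\Delta/8$.

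The $i$th *gap* runs from the end of the previous cell, or from time 0 if $i=1$, to the start of cell $i$. The first gap has length $\frac34\Delta(1+O(\delta+\eta/\Delta))$. For $i\ge2$, the length is
$$t_i-t_{i-1}-\Delta/2=(1+\chi_i)^2\Delta/2,$$
where $0\le\chi_i\le3\delta$, and $\chi_i=0$ unless bar $i$ meets $J$.

Rescale the Brownian increments over gaps $2,\dots,n$ to intervals of length $\Delta/2$ and concatenate them. This gives a standard Brownian motion, independent of the increments over the cells and over the first gap. Apply Lemma A.1 to it, with $\chi=\chi_i$ on the piece coming from gap $i$ and with $\kappa=d_k\sqrt\eta/2$. Here $\chi$ vanishes outside an interval of length at most $2|J|$. Let $D_i$ be the value of $D$ at the end of gap $i$, with $D_0=D_1=0$, and put
$$\zeta_i=(\text{increment of }X\text{ over gap }i)-(D_i-D_{i-1}).$$
The law of $(\zeta_i)_{i\le n}$ is then within
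$$C\big(\delta^2|J|^{1/2}\eta^{-1/2}+\delta+\eta/\Delta\big)$$
of the law of independent centered Gaussian variables with variances $3\Delta/4,\Delta/2,\dots,\Delta/2$.

*Step 2: the trading rule.* The variable $D_i$ is known before cell $i$ begins. In window $i$, apply the rule of Lemma A.3 with $d=D_i/\sqrt\eta$ to the rescaled increments of $X$, with independent randomization. Since $\sigma\ge1$, the trades fall in $(i\Delta-\eta,i\Delta]$ in calendar time. Put
$$\alpha_i=Y_i-X_{\text{start of cell }i}+D_i,\qquad\alpha_i'=X_{\text{end of cell }i}-Y_i-D_i .$$
Then
$$Y_1=\zeta_1+\alpha_1,\qquad Y_i-Y_{i-1}=\alpha_{i-1}'+\zeta_i+\alpha_i\quad(i\ge2).\tag{A.4}$$

*Step 3: the law of the data.* Given the Brownian increments within all gaps, the pairs $(\alpha_i,\alpha_i')$ are independent. Each is distributed as
$$\mathbf N(0,\lambda I_2)+\sqrt\eta\,\big(B_\Lambda+d,\ B_1-B_\Lambda-d\big),$$
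with independent summands. Replacing $B_\Lambda+d$ by $B_{1/2}$ would give exactly $\mathbf N(0,\frac\Delta4I_2)$.

Expand the translate by $x$ of the $\mathbf N(0,\lambda I_2)$ density to order $k$ in $x$. The remainder has $L^1$ norm at most $C(|x|/\sqrt\lambda)^{k+1}$. By Lemma A.3, the polynomial terms have the same expectation for the two random translations. Since $|B_\Lambda|\le\sup|B|$, the two laws are within $C(\eta/\lambda)^{(k+1)/2}\le Cn^{-2}$ of each other.

If all the variables in (A.4) had the independent Gaussian laws just described, $Y$ would have the law of $(W_{i\Delta})_{i\le n}$. Therefore
$$d_{TV}\big(\mathrm{Law}(Y),\mathrm{Law}((W_{i\Delta})_{i\le n})\big)\le C\big(\delta^2|J|^{1/2}\eta^{-1/2}+\delta+\eta/\Delta+1/n\big).\tag{A.5}$$
With $\psi\equiv1$, this proves Theorem 4.1(i).

If $\omega>0$, use the same trades and attach independent noise to them. This adds i.i.d. variables to the closing prices, and adding them to both laws in (A.5) does not increase the distance. Lemma A.2 gives $R_n(Y)\ge c\,r_n(\eta)$. Theorem 3.1 gives $R_n(Y)\ge R_n(L,Y)\ge c\,r_n(\omega^2)$. It remains to note that $r_n(\omega^2+\eta)\le r_n(\omega^2)+r_n(\eta)$. □

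*Proof of Theorem 4.1(ii)* Write $\delta=\delta_n$ and $\sigma=1+\delta$. Use the cells and the processes $\tilde W$ and $Z$ from Step 1 of the lower bound in Theorem 3.1, now with
$$M=\lceil2\log_2n\rceil+2,\qquad a=\frac\eta{2M},\qquad\kappa=\frac1{400}\sqrt{\frac a{\log n}} .$$
Condition on $\tilde W$ and fix a bar. The prices at the midpoints are independent, with densities $f_k$ of the laws $\mathbf N(\bar X_k,\sigma^2a/4)$. Let $\phi_k$ be the density of $\mathbf N(\bar Z_k,a/4)$.

Put $x=2(y-\bar Z_k)/\sqrt a$ and $d=2(\bar X_k-\bar Z_k)/\sqrt a$, so that $|d|\le1/(100\sqrt{\log n})$. Then
$$|\log(\phi_k(y)/f_k(y))|\le\delta+\delta x^2+|xd|+d^2/2 .$$
For large $n$, this is at most $1/5$ on $\mathcal B=\{y:|x|\le10\sqrt{\log n}\}$, and both densities give mass at most $n^{-2}$ to $\mathcal B^c$. Hence
$$\tilde\phi_k=\phi_k1_{\mathcal B}+f_k1_{\mathcal B^c}+f_k\int_{\mathcal B^c}(\phi_k-f_k)$$
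is a probability density with $|\tilde\phi_k/f_k-1|\le1/3$ and $\|\tilde\phi_k-\phi_k\|_1\le3n^{-2}$.

Let $q_1,\dots,q_{M-1}$ be probabilities proportional to $2^{-k}$. Put $q_0=q_M=0$ and $\bar q_k=(q_k+q_{k-1})/2$. Place the first trade at the midpoint of cell $k$ with probability $q_k$, independently of everything else. If its price is $y$, decide at the end of that cell to stop trading with probability
$$\pi_k(y)=\frac12+\frac{\bar q_k}{q_k}\Big(\frac{\tilde\phi_k(y)}{f_k(y)}-1\Big).$$
Otherwise trade once more, at the midpoint of cell $k+1$. Since $\bar q_k/q_k\le3/2$, we have $0\le\pi_k\le1$. Moreover, $\int\pi_kf_k=1/2$.

For $k<M$, the event that the bar closes in cell $k$ at the price $y$ has density
$$q_k\pi_kf_k+\tfrac12q_{k-1}f_k=\bar q_k\tilde\phi_k .$$
The last cell has probability $\bar q_M\le n^{-2}$. Up to $C/n$ in total variation, the data are thus generated as follows: independently in each bar, draw $k$ with probability $\bar q_k$, and then draw the price from $\phi_k$. If $Z$ is a Brownian motion, this procedure samples a Brownian motion at independent times. By Lemma A.1, the total distance is at most $C/n+\delta^2/(2\kappa)$. It tends to zero because $\kappa\ge c\sqrt\eta/\log n$. □

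*Proof of Theorem 5.1* Let $T_i$ be the time of the first trade in bar $i$, and let $e_i$ be its noise variable. With $\tau_0=0$, the event $\{T_i=\tau_j\}=\{\tau_{j-1}\le(i-1)\Delta<\tau_j\}$ belongs to $\mathcal F_{\tau_j-}$. By Assumption 2.3, the process $e_i1_{\{T_i\le t\}}$ is therefore a bounded martingale with a single jump.

Up to a drift term bounded by $Cb$, the variable $\bar O_i$ is thus the terminal value of a martingale $M^i$. This martingale vanishes up to time $(i-1)\Delta$ and is constant after time $(i+4m-2)\Delta$. Its quadratic variation is at most $C(b+\omega^2/m)\le Cb$. The drift terms contribute at most $Cnb^{3/2}/m=C\sqrt b$ to the error in $L^1$.

The martingales $M^i$ and $M^{i+1}$ have no common jumps, so
$$[M^i,M^{i+1}]_1=\sum_kg_kg_{k-1}\int_{T_{i+k}}^{T_{i+k+1}}\sigma_s^2\,ds .$$
Put $\zeta_i=M^i_1M_1^{i+1}-[M^i,M^{i+1}]_1$. This variable has conditional mean zero given $\mathcal F_{(i-1)\Delta}$ and is $\mathcal F_{(i+4m-1)\Delta}$-measurable. By BDG, $\mathrm E\zeta_i^2\le Cb^2$. Terms whose indices differ by at least $4m$ are uncorrelated, whence
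$$\mathrm E\Big(\frac1G\sum_iF(i\Delta)\zeta_i\Big)^2\le\frac C{m^2}\cdot m\cdot\frac nh\cdot b^2=\frac{Cb}h .$$

Finally, $G^{-1}\sum_iF(i\Delta)[M^i,M^{i+1}]_1=\int_0^1\tilde F(s)\sigma_s^2\,ds$ for a random function $\tilde F$ with $|\tilde F|\le\sup|F|$. Except within $Cb$ of the endpoints of $[0,1]$, the value $\tilde F(s)$ is a convex combination of values of $F$ at points within $Cb$ of $s$. Hence $\int_0^1|\tilde F-F|\,ds\le Cb/h$, and the first assertion follows.

The bounds on the risks follow from $b\le\Delta+\omega\sqrt\Delta$ and (2.2), with $h=1$ and $h=b^{1/(\Gamma+1)}$ respectively. For $\omega=0$, Lemma A.2(i) gives the matching lower bounds. □
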